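# Bayesian Optimization with Many Derivatives: One Step of Lookahead Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-enabled knowledge gradient (d-KG) of Wu, Poloczek, Wilson and Frazier is the best policy when one iteration remains. We ask how much it loses against the best $N$-iteration policy when each evaluation returns many derivatives. For the squared exponential prior on $\mathbb R^d$, we prove that the relative loss vanishes. With $k$ observed partial derivatives, a fixed batch size and $1\ll N\ll k/\log k$, d-KG attains expected objective value $(2-o(1))\sqrt k$, and no policy attains more than $(2+o(1))\sqrt k$. This holds at every fixed noise level, uniformly in $d\ge k$, with explicit rates and without forced exploration. In the same regime, the variant of d-KG that retains a single directional derivative obtains a vanishing fraction of the optimal value. We give a replacement that has a kernel matrix of comparable size and is asymptotically optimal.

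## 1 Introduction

Bayesian optimization chooses where to evaluate an expensive function by maximizing an acquisition function. The Bayes-optimal choice solves an intractable dynamic program, so most acquisition functions look only one step ahead.

Wu et al. [1] developed such a rule, d-KG, for evaluations that also return derivatives. They proved that it is one-step Bayes-optimal, that derivatives increase its one-step value of information, and that it is consistent on finite domains. They also argued that derivatives matter most in high dimension. There, however, any realistic budget explores a negligible part of the domain, and none of these results says how good the returned solution is.

There is reason to expect trouble. Let $f$ have the standard squared exponential prior on $\mathbb R^d$. Then $\nabla^2f(x)+f(x)I$ is a Gaussian orthogonal ensemble matrix, independent of $f(x)$ and $\nabla f(x)$, with spectral edge about $2\sqrt d$. A typical critical point below the level $2\sqrt d$ is therefore not a local maximum. Finding a direction of ascent there can take many gradient evaluations, each of little value alone. One-step rules are known to undervalue such information [3].

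In this paper we show that d-KG does not stall. With $k$ observed partial derivatives, we prove three things:

1. d-KG reaches the level $2\sqrt k$ to leading order, with exact or noisy derivatives, sequentially or in batches. This is our main result.
2. No policy exceeds this level to leading order with $o(k/\log k)$ evaluations, so d-KG is asymptotically Bayes-optimal over the whole horizon.
3. Retaining one preselected directional derivative, as in Algorithm 1 of [1], loses this property. A different reduction of the data keeps it.

Sect. 2 describes related work. Sect. 3 presents the model and the results, and Sect. 4 discusses their limits. The proofs are in the supplementary material.

## 2 Related Work

Frazier et al. [2] prove consistency of the knowledge gradient for correlated normal priors on finite sets, and Bect et al. [4] treat continuous domains. Wang and Powell [5] compare it with the optimal policy under a submodularity assumption. Li and Gao [6] give finite-time bounds for independent alternatives. We know of no earlier comparison between d-KG and the optimal multi-step policy.

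K. Wu et al. [7] prove convergence to stationarity for a local Bayesian optimization method. They also observe that its solutions are surprisingly good. For the prior above with $d=50$, they report a median minimum of $-12.9$, which may be compared with $2\sqrt{50}\approx14.1$. Our guarantees concern the objective value itself.

The work closest to our high-dimensional reduction is that of Benning and Döring [8]. They prove that gradient span algorithms on isotropic Gaussian random functions behave deterministically as $d\to\infty$, for a fixed number of steps. We borrow the idea of conditioning in coordinates adapted to past gradients, which also underlies the analysis of message passing [9]. Our version is non-asymptotic and covers arbitrary policies and noise. Our main task, finding the level that the iterates eventually reach, begins after this reduction.

Threshold levels of Gaussian landscapes are familiar in physics [10]. For spherical spin glasses, specially designed algorithms with orthogonal increments reach an algorithmic threshold [11, 12], and Lipschitz algorithms cannot exceed it [13]. Our upper bound is the expected analogue, and serves here as a benchmark. The closest precedent for our lower bound is due to Sellke [14], who proves that low-temperature Langevin dynamics reaches the threshold in pure spherical models. That proof escapes saddles through injected noise and does not cover gradient flow [14, Remark 1.5]. Since d-KG injects no noise, we need a different mechanism.

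Finally, de Roos et al. [15] and Seung and Katzfuss [16] exploit kernel structure to reduce the cost of inference with gradients. Our reduction is approximate, but comes with a guarantee for the resulting optimizer.

## 3 Knowledge Gradient with Many Derivatives

Sect. 3.1 fixes the model. Sect. 3.2 approximates the posterior mean and the acquisition function, and Sect. 3.3 derives an inexpensive policy. Sect. 3.4 states the guarantees.

### 3.1 Observations and Policies

Let $f$ be a centered Gaussian process (GP) on $\mathbb R^d$ with kernel $K(x,x')=e^{-|x-x'|^2/2}$. Other constant means, amplitudes and isotropic length scales reduce to this case. We maximize $f$, which by symmetry is equivalent to the minimization in [1].

Let $\Theta$ be a coordinate subspace of dimension $k\ge2$, with orthogonal projection $P_\Theta$. The $j$th evaluation, at a site $z_j$, returns $f(z_j)$ with independent normal noise of any fixed variance, possibly zero. It also returns
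$$G_j=P_\Theta\nabla f(z_j)+\text{independent }\mathcal N(0,\sigma^2P_\Theta)\text{ noise},\qquad\sigma\ge0.$$
Full gradients correspond to $k=d$. Each iteration evaluates a batch of $q$ sites, so evaluation $j$ belongs to iteration $\tau(j)=\lceil j/q\rceil$. After $N$ iterations there are $n=Nq$ evaluations.

Let $\mu_t$ be the posterior mean after iteration $t$. The value of a policy $\pi$ is
$$W_N(\pi)=\mathbb E\sup_x\mu_N(x),$$
the expected objective value of its best recommendation. It is nonnegative and, by Jensen's inequality, nondecreasing in $N$. The Bayes-optimal value is $W_N^*=\sup_\pi W_N(\pi)$, taken over all adaptive, possibly randomized policies.

The d-KG acquisition function of a candidate batch is $\mathbb E_t[\sup\mu_{t+1}]-\sup\mu_t$, where $\mathbb E_t$ conditions on the past and on the batch. We use "d-KG" for any policy that maximizes this function to within an additive error of $1$. In particular, ties may be broken arbitrarily.

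### 3.2 A Reduced Form of the Acquisition Function

Let $K^{(j)}$ be the posterior kernel of ordinary GP regression, *without derivatives*, with sites $z_1,\dots,z_j$ and noise variance $\sigma^2$. Write $K_t=K^{(tq)}$. With the convention $0/0=0$, define
$$\psi_j=\frac{K^{(j-1)}(z_j,\cdot)}{\sqrt{K^{(j-1)}(z_j,z_j)+\sigma^2}},\qquad\text{so that}\qquad K=\sum_{j\le tq}\psi_j\otimes\psi_j+K_t.\tag{3.1}$$
For $\sigma=0$ these functions are the Newton basis [17]. Each $\psi_j$ is a combination of $K(z_1,\cdot),\dots,K(z_j,\cdot)$. Hence, if $x'$ is the projection of $x$ onto a subspace orthogonal to $z_1,\dots,z_j$, then
$$\psi_j(x)=e^{-|x'|^2/2}\psi_j(x-x'),\qquad\sum_{i\le j}\psi_i(x)^2\le e^{-|x'|^2}.\tag{3.2}$$

Suppose $n\le k/4$. We extract one direction $u_j$ from each gradient. Let $Y_j$ be the span of $u_1,\dots,u_{j-1}$ and of all $z_i$ and $P_\Theta z_i$ with $\tau(i)\le\tau(j)$. Let $u_j$ be the normalized projection of $G_j$ onto $\Theta_j=\Theta\cap Y_j^\perp$. If $\sigma=0$ and $z_j$ repeats a site, then $\psi_j=0$ and we take any unit vector in $\Theta_j$.

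The directions are orthonormal, and *each is orthogonal to all sites of its own and earlier iterations*. Define the reduced mean and its maximum by
$$m_t(x)=\sum_{j\le tq}\langle u_j,x\rangle\,\psi_j(x),\qquad M_t=\max_xm_t(x).$$
Throughout, $C$ and $c$ denote positive constants, absolute unless stated otherwise.

**Proposition 1.** *For every policy and $n=Nq\le k/4$,*
$$\mathbb E\sup_x\big|\mu_N(x)-\sqrt k\,m_N(x)\big|\le C\sqrt{n\log 2n}.$$

The number $M_{t+1}$ is known as soon as batch $t+1$ is chosen. Indeed, any two possible tuples of new directions differ by an orthogonal map fixing $Y_{tq+1}$ pointwise, and such a map preserves every $\psi_j$ in $m_{t+1}$. To leading order, the acquisition function is therefore $\sqrt k\,(M_{t+1}-M_t)$, which involves no integration.

### 3.3 A Policy with Inexpensive Inference

The function $m_t$ vanishes at $0$ and at infinity. By (3.2), it has a maximizer in the span of the sites and directions of the first $t$ iterations. Fix a measurable choice $x_t$ of such a maximizer, with $x_0=0$, and call it the incumbent. Put
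$$\delta_t=\max_z\frac{K_t(x_t,z)^2}{K_t(z,z)+\sigma^2}\in[0,1].\tag{3.3}$$
If $\sigma=0$, the maximum is attained at $z=x_t$ and equals $K_t(x_t,x_t)$.

> **Algorithm 1 (reduced d-KG).** For $t=0,\dots,N-1$, compute $x_t$, evaluate a batch whose first site attains (3.3), and append the new pairs $(u_j,\psi_j)$. Return $x_N$.

Inference requires one $n\times n$ Cholesky factorization and a Gram–Schmidt pass, at total cost $O(n^3+n^2d)$. This count excludes the two nonconvex maximizations, which can be restricted to a subspace of dimension at most $2n$.

### 3.4 Theoretical Analysis

We first bound what any policy can achieve.

**Proposition 2.** *If $n=Nq\le k/4$, then*
$$W_N^*\le\Big(2-\frac1{N+1}\Big)\sqrt k+C\sqrt{n\log2n}.$$

An elementary bound shows that selecting one derivative in advance falls far short of this level.

**Proposition 3.** *Suppose a policy keeps from each evaluation only the function value and one directional derivative, with sites and directions chosen from previously retained data. Then its value is at most $\sqrt{2n}$.*

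Our main theorem says that d-KG, using all $k$ derivatives, does reach the level $2\sqrt k$.

**Theorem 1.** *Let $d\ge k\ge2$ and $N,q\ge1$.*

*(a) If $\sigma=0$, then*
$$\frac{W_N(\text{d-KG})}{\sqrt k}\ge2-\frac C{\sqrt N}-C\Big(\frac{q\log k}k\Big)^{1/10}.$$

*(b) If $\sigma>0$ and $T=\min(N,k)\ge3$, then*
$$\frac{W_N(\text{d-KG})}{\sqrt k}\ge2-C_{q,\sigma}\frac{\log\log T}{\sqrt{\log T}},$$
*where $C_{q,\sigma}$ depends only on $q$ and $\sigma$.*

**Corollary 1.** *Fix $\sigma\ge0$, and also fix $q$ if $\sigma>0$. If $N\to\infty$ and $Nq\log k/k\to0$, then*
$$\frac{W_N(\text{d-KG})}{W_N^*}\to1\qquad\text{and}\qquad\frac{W_N^*}{\sqrt k}\to2.$$
*Algorithm 1 also satisfies $\mathbb Ef(x_N)/W_N^*\to1$. For the policies in Proposition 3, the corresponding ratio tends to $0$.*

The proof rests on an inequality that holds at every incumbent (Lemma 3). Ignoring its higher-order terms, it reads
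$$2\,(2-M_t)\,(M_t-M_s)\le K_t(x_t,x_t)\qquad(s<t).$$
Thus, below the level $2$, recent progress forces uncertainty at the incumbent. With exact derivatives, d-KG turns a fixed fraction of this uncertainty into new progress, so its gains cannot die out. With noise that fraction tends to zero, and we need an additional argument over many time scales.

## 4 Discussion

When evaluations return many derivatives, planning beyond the next iteration has no leading-order benefit in the regime of Corollary 1. How the derivatives are compressed matters much more. A rule that keeps one preselected directional derivative needs order $k$ evaluations to match a bounded number of d-KG iterations. Keeping one direction extracted *after* each evaluation loses nothing to leading order.

Several questions remain open. For exact derivatives and $k\to\infty$, we locate the gap of d-KG to the level $2$ only between $1/(N+1)$ and $C/\sqrt N$. We do not know whether the logarithmic rate under noise is sharp. We assume known hyperparameters and an unconstrained domain, whereas the experiments in [1] estimate hyperparameters and use boxes. Finally, (3.2) is special to the squared exponential kernel, and lookahead may matter for Matérn priors.

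---

# Supplementary Material

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. We use two standard facts.

**(H1)** For each $x$, the functions $(\cdot-x)^\nu K(x,\cdot)/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathcal H$. Consequently,
$$\varphi(x)^2+|\nabla\varphi(x)|^2\le\|\varphi\|^2,\qquad\Big\|K(x,\cdot)\prod_{i=1}^\ell\langle\cdot-x,v_i\rangle\Big\|\le\sqrt{\ell!}\prod_{i=1}^\ell|v_i|.$$

**(H2)** If $K$ is a finite sum of positive semidefinite kernels and $\varphi_i$ has norm $c_i$ in the space of the $i$th kernel, then $\|\sum_i\varphi_i\|^2\le\sum_ic_i^2$ [18].

## A Proofs of Propositions 1–3

We begin with a deterministic bound.

**Lemma 1.** *For every $x$, $\ \sum_{j\le Nq}|\langle u_j,x\rangle\psi_j(x)|\le2-1/(N+1)$.*

*Proof.* Let $\alpha_t^2$ and $\beta_t^2$ be the sums of $\langle u_j,x\rangle^2$ and $\psi_j(x)^2$ over iteration $t$. Put $y_0=0$ and $y_t=\exp(-\frac12\sum_{s=t}^N\alpha_s^2)$ for $1\le t\le N+1$. The increments $\Delta_t=y_t-y_{t-1}$ are nonnegative and sum to $1$.

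By (3.2), $\sum_{s\le t}\beta_s^2\le y_t^2$. Since $1/y_t$ is nonincreasing, Cauchy–Schwarz and summation by parts bound the sum in the lemma by
$$\sum_{t=1}^N\Big(\frac{y_t\alpha_t^2}2+\frac{\beta_t^2}{2y_t}\Big)\le\sum_{t=1}^N\Big(y_t\log\frac{y_{t+1}}{y_t}+\frac{y_t^2-y_{t-1}^2}{2y_t}\Big).$$
Using $\log w\le(w-1/w)/2$ for $w\ge1$, this is at most
$$\sum_{t=1}^{N+1}\frac{y_t^2-y_{t-1}^2}{y_t}\le\sum_{t=1}^{N+1}(2\Delta_t-\Delta_t^2)\le2-\frac1{N+1}.\qquad\square$$

*Proof of Proposition 1.* Process the evaluations one at a time, and let $\mu^{(j)}$ be the posterior mean after $j$ of them. Let $\mathcal F_{j-1}$ be generated by the policy's random seed and the first $j-1$ observations. It determines $Y_j$.

**Step 1: splitting an update.** Fix a subspace $Y$ that contains $z_1,\dots,z_j$ and is invariant under $P_\Theta$. Let $v$ range over an orthonormal basis of $Y^\perp$ that extends one of $\Theta\cap Y^\perp$. Differentiating $K$ shows that $f|_Y$ and the fields $(\partial_vf)|_Y$ are independent, each with kernel $K$. It also shows that, for $y\in Y$ and $w\perp Y$,
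$$f(y+w)-e^{-|w|^2/2}\big(f(y)+\langle w,\nabla f(y)\rangle\big)$$
is independent of all these fields.

The observations split into noisy functionals of $f|_Y$ and, for each basis vector $v\in\Theta\cap Y^\perp$, noisy values $\langle G_i,v\rangle$ of $\partial_vf$. The noises in these groups are independent, so the posterior factors accordingly. This is an algebraic identity in the sites and data, valid for every such $Y$. We may therefore apply it to $Y=Y_j$.

Since $G_i\in Y_j$ for $i<j$, the earlier observations of $\partial_vf$ vanish for $v\in\Theta_j$. Given $\mathcal F_{j-1}$, the vector
$$g_j=P_{\Theta_j}G_j\Big/\sqrt{K^{(j-1)}(z_j,z_j)+\sigma^2}$$
is thus standard normal in $\Theta_j$. If the denominator vanishes, we instead set $g_j=\sqrt k\,u_j$. In both cases,
$$\mu^{(j)}(x)-\mu^{(j-1)}(x)=|g_j|\langle u_j,x\rangle\psi_j(x)+h_j(x),\tag{A.1}$$
where $h_j$ is the update due to the remaining scalar observations at $z_j$, of which there are at most $2n+1$.

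Write $h_j=\sum_\ell\xi_{j\ell}\varphi_{j\ell}$, where the $\xi_{j\ell}$ are the standardized innovations. Given $\mathcal F_{j-1}$, they are independent standard normals and the functions $\varphi_{j\ell}$ are known. These functions satisfy
$$\varphi_{j\ell}(y+w)=e^{-|w|^2/2}\varphi_{j\ell}(y)\qquad(y\in Y_j,\ w\perp Y_j).\tag{A.2}$$
The kernel $K-\sum_{j,\ell}\varphi_{j\ell}\otimes\varphi_{j\ell}$ dominates the final posterior covariance, so it is positive semidefinite. Hence $\|\varphi_{j\ell}\|\le1$, and $\sum_{j,\ell}\varphi_{j\ell}(x)^2\le1$ for all $x$. In particular, $B=\sum_j\|h_j\|$ satisfies $\mathbb EB\le2n^{3/2}$.

**Step 2: the remainder near a site.** Choose orthonormal vectors $e_1,\dots,e_{3n}$ so that each $Y_j$ is spanned by an $\mathcal F_{j-1}$-measurable initial segment. For $\alpha\in\mathbb R^{3n}$, put
$$S_j(\alpha)=\sum_{i=j}^nh_i\Big(\sum_s\alpha_se_s\Big).$$
By (A.2), the $i$th term depends on the basis only through the vectors in $Y_i$. If $\alpha$ is $\mathcal F_{j-1}$-measurable, the terms are therefore conditionally centered normal, with conditional variances summing to at most $1$. Thus $\mathbb Ee^{\lambda S_j(\alpha)}\le e^{\lambda^2/2}$ for all real $\lambda$.

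Let $R=4n^3$. The ball of radius $R$ about the coordinates of $z_j$ has an $n^{-2}$-net of size at most $(9n^5)^{3n}$, and $S_j$ is $B$-Lipschitz by (H1). The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_{j\le n}\ \sup_{|x-z_j|\le R}\Big|\sum_{i\ge j}h_i(x)\Big|\le C\sqrt{n\log2n}.\tag{A.3}$$
Points outside the span of the $e_s$ are covered too: projecting onto the span does not increase $|x-z_j|$ and, by (A.2), does not decrease the absolute value.

**Step 3: the remainder far from the sites.** Given $x$, let $j$ be the first index with $|x-z_j|\le R$, or $n+1$ if there is none. The function
$$\phi=K(x,\cdot)\prod_{i<j}\Big(1-\frac{\langle\cdot-x,z_i-x\rangle}{|z_i-x|^2}\Big)^2$$
vanishes with its gradient at $z_1,\dots,z_{j-1}$. It is therefore orthogonal in $\mathcal H$ to $h=\sum_{i<j}h_i$, which is a combination of the representers of values and derivatives at those sites. Expanding the product and using (H1),
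$$|h(x)|\le B\,\|K(x,\cdot)-\phi\|\le B\sum_{\ell\ge1}\binom{2n}\ell\frac{\sqrt{\ell!}}{R^\ell}\le\frac B{n^2}.$$
With (A.3), this gives $\mathbb E\sup_x|\sum_jh_j(x)|\le C\sqrt{n\log2n}$.

**Step 4: the gradient lengths.** Since $k-2n\le\dim\Theta_j\le k$, Gaussian concentration gives
$$\mathbb E\max_j\big||g_j|-\sqrt k\big|\le C\sqrt{\log2n}+2n/\sqrt k\le C\sqrt n.$$
By Lemma 1, replacing every $|g_j|$ by $\sqrt k$ in the sum of (A.1) changes that sum by at most twice this maximum, uniformly in $x$. $\square$

*Proof of Proposition 2.* Combine Proposition 1 and Lemma 1. $\square$

*Proof of Proposition 3.* The posterior mean is $\sum_\ell\xi_\ell\varphi_\ell$, with at most $2n$ standardized innovations $\xi_\ell$. The posterior variance $1-\sum_\ell\varphi_\ell(x)^2$ is nonnegative. Hence $\sup\mu_N\le(\sum_\ell\xi_\ell^2)^{1/2}$, whose expectation is at most $\sqrt{2n}$. $\square$

## B Progress and Uncertainty at the Incumbent

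Assume $Nq\le k/4$. New directions are orthogonal to $x_t$, so $M_{t+1}\ge m_{t+1}(x_t)=M_t$. By Lemma 1, the gap $\varepsilon_t=2-M_t$ is nonincreasing and lies in $(0,2]$.

The next lemma is the only place where we use the definition of d-KG.

**Lemma 2.** *Under d-KG there are random variables $\eta_t\ge0$ such that*
$$M_{t+1}\ge M_t+\delta_t/6-\eta_t\qquad(t<N),\tag{B.1}$$
*and $H=\sum_{t<N}\eta_t$ satisfies $\mathbb EH\le CN\sqrt{n\log(2n)/k}$. Under Algorithm 1, (B.1) holds with $\eta_t=0$.*

*Proof.* Suppose the first site of batch $t+1$ attains (3.3). Put $j=tq+1$ and $\beta=\psi_j(x_t)$, so that $\beta^2=\delta_t$. By (3.2), $M_t\le2$ and $\delta_t\le1$,
$$M_{t+1}\ge m_{t+1}(x_t+\beta u_j/2)=e^{-\delta_t/8}(M_t+\delta_t/2)\ge M_t+3\delta_t/16.$$
This proves the claim for Algorithm 1.

Now compare d-KG with the policy that follows it for $t$ iterations and then uses such a batch. Mark the quantities of this second policy by hats, and let $E_{t+1}=\sup|\mu_{t+1}-\sqrt k\,m_{t+1}|$. By Sect. 3.2, $M_{t+1}$ and $\hat M_{t+1}$ are known before the new observations. Therefore
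$$\sqrt k\,M_{t+1}+\mathbb E_tE_{t+1}\ge\mathbb E_t\sup\mu_{t+1}\ge\mathbb E_t\sup\hat\mu_{t+1}-1\ge\sqrt k\,\hat M_{t+1}-\mathbb E_t\hat E_{t+1}-1.$$
Take $\eta_t=(1+\mathbb E_tE_{t+1}+\mathbb E_t\hat E_{t+1})/\sqrt k$ and apply Proposition 1 to both policies. $\square$

The following lemma is deterministic and holds under every policy. Fix $0\le s\le t$, and write $x=x_t$, $M=M_t$ and $\varepsilon=\varepsilon_t$. Let $J=\{j:s<\tau(j)\le t\}$, and let a prime denote projection onto the span of $\{u_j:j\in J\}$. Define
$$\Psi=\sum_{j\in J}\psi_j(x)u_j,\quad a=|x'|^2,\quad b=\langle x',\Psi\rangle,\quad D=2b-Ma,\quad v=\Psi-(M-1)x',$$
$$r=K_t(x,\cdot),\quad p=r(x),\quad\rho=\nabla r(x),\quad\gamma=K_s(x,x)=|\Psi|^2+p.$$

**Lemma 3.** *We have $|b|\le3a$ and $|v|\le4\sqrt a$. Moreover, for every real $\lambda$,*
$$2e^{-a/2}(M_t-M_s)\le D+a^2/2,\tag{B.2}$$
$$(1-\lambda^2)(\gamma-a)+(2\lambda-M)D\le p+\tfrac14\big(D+(2\lambda-M)a\big)^2,\tag{B.3}$$
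$$\varepsilon D\le2\langle v,\rho\rangle+8a(p+12a).\tag{B.4}$$

*Proof.* By (3.2),
$$M-b=m_s(x)=e^{-a/2}m_s(x-x')\le e^{-a/2}M_s.$$
Thus $D\ge2e^{-a/2}(M-M_s)+M(2-2e^{-a/2}-a)$. The last term is at least $-a^2/2$, which proves (B.2).

Let $\chi=\sum_{j\in J}\langle u_j,x\rangle\psi_j$, with the coefficients held fixed, so that $\chi(x)=b$. Differentiating (3.2) gives $(\nabla\psi_j(x))'=-\psi_j(x)x'$ for $j\le sq$. Using $\nabla m_t(x)=0$ for the first identity below and (3.1) for the second,
$$(\nabla\chi(x))'=(M-b)x'-\Psi,\qquad\big(\nabla[K_s(x,\cdot)](x)\big)'=(1-\gamma)x'.\tag{B.5}$$
By (H1), and (H2) applied to (3.1), every function $\varphi=\sum_{j\in J}c_j\psi_j+\beta r$ satisfies
$$\varphi(x)^2+|(\nabla\varphi(x))'|^2\le\sum_{j\in J}c_j^2+\beta^2p.\tag{B.6}$$
We apply this inequality three times.

First take $\varphi=\chi$. Then $|(M-b)x'-\Psi|\le\sqrt a$. Since $|M-b|=|m_s(x)|\le2$ by Lemma 1, we get $|\Psi|\le3\sqrt a$. The bounds on $b$ and $v$ follow.

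Next take $\varphi=\chi-\lambda K_s(x,\cdot)$, noting that $K_s(x,\cdot)=\sum_{j\in J}\psi_j(x)\psi_j+r$. With $\kappa=M-\lambda$ and $y=\varphi(x)=b-\lambda\gamma$, (B.5) and (B.6) give
$$y^2+|(\kappa-y)x'-\Psi|^2\le a-2\lambda b+\lambda^2\gamma.$$
Substituting $|\Psi|^2=\gamma-p$ and rearranging,
$$(1-\lambda^2)(\gamma-a)+(2\lambda-M)D+(1+a)y^2+2y(b-\kappa a)\le p.$$
The last two terms on the left sum to at least $-(b-\kappa a)^2$, and $2(b-\kappa a)=D+(2\lambda-M)a$. This proves (B.3).

Finally take $\varphi=\chi-K_s(x,\cdot)+r$, for which $\beta=0$. Then
$$|-v+(\gamma-b)x'+\rho'|^2\le|x'-\Psi|^2.$$
Direct expansion shows that $|v|^2-|x'-\Psi|^2=\varepsilon D$. Hence $\varepsilon D\le2\langle v,\rho'+(\gamma-b)x'\rangle$. Since $|\gamma-b|\le p+12a$, (B.4) follows. $\square$

## C Proof of Theorem 1(a)

We first show that small uncertainty at the incumbent is possible only after a long period of little progress.

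**Lemma 4.** *Suppose $0<h\le(\varepsilon_t/16)^2$ and $K_t(x_t,x_t)\le\varepsilon_th$. Then every integer $0\le L\le1/(7\sqrt h)$ satisfies $L<t$ and $M_t-M_{t-L}\le2h$.*

*Proof.* Write $a_s$ for the quantity $a$ of Lemma 3, so that $a_t=0$. Note that $\sqrt h\le1/8$. Consider any $s$ with $a_s\le\sqrt h$.

We have $D\le6a_s\le\varepsilon/2$. Taking $\lambda=1$ in (B.3) gives
$$\varepsilon D\le\varepsilon h+D^2/2+\varepsilon^2h/2.$$
If $D\ge0$, then $D^2/2\le\varepsilon D/4$, so $D\le8h/3$. By (B.2), $D\ge-h/2$. Thus $|D|\le3h$, and (B.2) gives $M_t-M_s\le2h$.

Now take $\lambda=M/2$ in (B.3). Since $1-M^2/4\ge\varepsilon/2$,
$$\gamma-a_s\le\frac2\varepsilon\Big(\varepsilon h+\frac{9h^2}4\Big)\le3h.$$
In particular, $\gamma\le2\sqrt h\le1/4$. Because $K_0(x,x)=1$, this forces $s\ge1$.

The directions of iterations $s,\dots,t$ are orthogonal to all sites of the first $s$ iterations. So (3.2) gives $1-\gamma\le e^{-a_{s-1}}$, and therefore
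$$a_{s-1}\le\gamma+\gamma^2\le a_s+7h.$$
By induction, $a_{t-L}\le7hL\le\sqrt h$ throughout the stated range of $L$. Both conclusions follow. $\square$

*Proof of Theorem 1(a).* Here $\delta_t=K_t(x_t,x_t)$. Assume first that $Nq\le k/4$, and consider a sample path on which $H<(\varepsilon_N/140)^2$. We claim that
$$\delta_t>\varepsilon_t^3/140^2\qquad\text{for all }t\le N.\tag{C.1}$$

Otherwise, let $t$ be the first failure. Put $h=(\varepsilon_t/140)^2$ and $L=\lfloor20/\varepsilon_t\rfloor\ge18/\varepsilon_t$. Then $\delta_t\le\varepsilon_th$, while $\delta_s>\varepsilon_th$ for all $s<t$. Lemmas 4 and 2 give
$$2h\ge M_t-M_{t-L}\ge L\varepsilon_th/6-H\ge3h-H.$$
This contradicts $H<h$ and proves (C.1).

On this path, $\tilde\varepsilon_t=\varepsilon_t+\sum_{t\le s<N}\eta_s$ is positive and at most $2\varepsilon_t$. By (B.1) and (C.1), $\tilde\varepsilon_{t+1}\le\tilde\varepsilon_t-c\tilde\varepsilon_t^3$. Hence $\tilde\varepsilon_{t+1}^{-2}\ge\tilde\varepsilon_t^{-2}+2c$, and $\varepsilon_N\le C/\sqrt N$. On every path, therefore,
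$$\varepsilon_N\le C/\sqrt N+140\sqrt H.\tag{C.2}$$

Let $\omega=q\log k/k$. Since $W_N\ge0$, we may assume that $\omega$ is below a small absolute constant. If $N\le\omega^{-1/5}$, then $Nq\le k/4$. Proposition 1, Lemma 2 and (C.2) then give
$$2-W_N/\sqrt k\le CN^{-1/2}+C(N^3\omega)^{1/4}+C(N\omega)^{1/2}\le CN^{-1/2}+C\omega^{1/10}.$$
For larger $N$, apply this bound at $\lfloor\omega^{-1/5}\rfloor$ and use the monotonicity of $W_N$. $\square$

## D Proofs of Theorem 1(b) and Corollary 1

Let $\sigma>0$. In this section, constants and the meaning of "large" may depend on $q$ and $\sigma$.

As an operator on $\mathcal H$, the kernel $K_t$ is the inverse of $\mathrm{Id}+\sigma^{-2}\sum_{j\le tq}K(z_j,\cdot)\otimes K(z_j,\cdot)$. Hence $K_t(x,x)\ge\sigma^2/(\sigma^2+tq)$. Taking $z=x_t$ in (3.3), we obtain a constant $c_0>0$ with
$$c_0N^{-2}\le\delta_t\le1\qquad(t\le N).\tag{D.1}$$

**Lemma 5.** *Suppose $N$ is large and (B.1) holds with $H\le c_0N^{-2}/12$. Then $\varepsilon_N\le C\log\log N/\sqrt{\log N}$.*

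*Proof.* By (B.1) and (D.1),
$$M_{t+1}-M_t\ge\delta_t/12\qquad(t<N),\tag{D.2}$$
so $\sum_{t<N}\delta_t\le24$. Call an integer $t\in[N/2,N)$ *good* if $\delta_t\le N^{-1/2}$. At most $24\sqrt N$ integers in this range are not good.

Put
$$I=\Big\lfloor\frac{\log N}{40\log\log N}\Big\rfloor,\qquad L_i=I^i\quad(1\le i\le I+1).$$
For large $N$, we have $I\ge\sqrt{\log N}$ and $L_{I+1}\le N^{1/20}$. In Steps 1–4, fix a good $t$, write $\delta=\delta_t$, and use the notation of Lemma 3. Let $a(L)$ denote $a$ for $s=t-L$.

**Step 1: the gradient of $r$.** By (3.3), $\sup|r|\le C\sqrt\delta$, and in particular $p\le C\sqrt\delta$. By (H2), $\|r\|\le1$. The restriction of $r$ to any unit-speed line can thus be written as $\int e^{\mathrm i\xi y}\hat r(\xi)\,\nu(d\xi)$, where $\nu$ is the standard normal law and $\|\hat r\|_{L^2(\nu)}\le1$.

Fix a Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Convolve the restriction with $R\phi(R\,\cdot)$. The convolution has derivative at most $CR\sup|r|$ in absolute value. The remainder has derivative at most
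$$\Big(\int_{|\xi|>R}\xi^2\,\nu(d\xi)\Big)^{1/2}\le Ce^{-R^2/8}.$$
Choosing $R^2=8\log N$ and using (D.1),
$$|\rho|^2\le C\delta\log N.\tag{D.3}$$

**Step 2: a first bound on $a$.** The regression equations give
$$r=K(x,\cdot)-\sum_{j\le tq}w_jK(z_j,\cdot),\qquad w_j=r(z_j)/\sigma^2,\qquad|w_j|\le C\sqrt\delta.$$
Differentiate at $x$ and project. Since $z_j'=0$ for $j\le sq$,
$$(1-p)x'=\rho'+\sum_{j\in J}w_jK(z_j,x)z_j'.\tag{D.4}$$
Also, $K(z_j,x)|z_j'|\le K(z_j,x)|z_j-x|+|x'|\le1+\sqrt a$.

For $I\le L\le2N^{1/20}$, both $p$ and $L\sqrt\delta$ are $O(N^{-1/5})$. Absorbing the multiples of $\sqrt a$ into the left side of (D.4) gives
$$\sqrt{a(L)}\le CL\sqrt\delta\le1.\tag{D.5}$$

**Step 3: an improvement at most scales.** Let $Z_{j,i}$ be the squared norm of the projection of $z_j$ onto the directions of the $L_i$ iterations preceding $\tau(j)$, or of all preceding iterations if there are fewer. For $2\le i\le I+1$, put
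$$\zeta_{j,i}=e^{-Z_{j,i}/2}(Z_{j,i}-Z_{j,i-1}).$$
These numbers do not depend on $t$. Since $Z_{j,i}$ is nondecreasing in $i$,
$$\sum_i\zeta_{j,i}\le\int_0^\infty e^{-y/2}\,dy=2.\tag{D.6}$$

Take $s=t-L_i$. Split each $z_j'$ in (D.4) into a *recent* part, along the directions of the $L_{i-1}$ iterations preceding $\tau(j)$, and the remaining *old* part.

The $qL_i$ recent terms of the sum each have norm at most $C\sqrt\delta$, and each direction occurs in at most $qL_{i-1}$ of them. By coordinatewise Cauchy–Schwarz, their sum has squared norm at most $CL_iL_{i-1}\delta$.

The old part of $z_j'$ has squared norm at most $Z_{j,i}-Z_{j,i-1}$. The directions defining $Z_{j,i}$ belong to iterations in $(t-2L_i,t]$, and by (D.5) the projection of $x$ onto them has norm at most $1$. Hence $K(z_j,x)^2\le e^{1-Z_{j,i}/2}$, and the $j$th old term has norm at most $C\sqrt{\delta\zeta_{j,i}}$.

Let $\bar\zeta_{t,i}$ be the average of $\zeta_{j,i}$ over $j\in J$. Combining these estimates with (D.3) and (D.4),
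$$\sqrt{a(L_i)}\le CL_i\sqrt\delta\,\big(I^{-1/2}+\bar\zeta_{t,i}^{1/2}\big)\qquad(2\le i\le I+1).\tag{D.7}$$

**Step 4: comparing past and present gains.** Let $\beta_{t,i}\sqrt\delta$ be the norm of the projection of $\rho$ onto the directions of iterations in $(t-L_i,\,t-L_{i-1}]$. These subspaces are mutually orthogonal, so (D.3) gives
$$\sum_i\beta_{t,i}^2\le C\log N.\tag{D.8}$$

Keep $s=t-L_i$. Since $a\le1$, (B.2) and (B.4) imply
$$\varepsilon_t(M_t-M_{t-L_i})\le2\langle v,\rho\rangle+100\,a(p+a).$$
By (D.5), $a(p+a)\le CL_i\delta N^{-1/5}$.

The part of $v$ in the last $L_{i-1}$ iterations is the vector $v$ of that shorter window. Its norm is therefore at most $4\sqrt{a(L_{i-1})}\le CL_{i-1}\sqrt\delta$, and we pair it with (D.3). The rest of $v$ has norm at most $4\sqrt{a(L_i)}$ and pairs with a component of $\rho$ of norm $\beta_{t,i}\sqrt\delta$. Dividing by $L_i\delta$ and using (D.2), (D.7) and $\varepsilon_N\le\varepsilon_t$, we obtain
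$$\varepsilon_N\cdot\frac1{L_i}\sum_{\ell=1}^{L_i}\frac{\delta_{t-\ell}}{\delta_t}\le C\Big[\frac{\sqrt{\log N}}I+\beta_{t,i}\big(I^{-1/2}+\bar\zeta_{t,i}^{1/2}\big)\Big].\tag{D.9}$$

**Step 5: averaging.** Average (D.9) over good $t$ and $2\le i\le I+1$. There are at least $NI/4$ such pairs.

By (D.8), the average of $\beta_{t,i}^2$ is at most $C\log N/I$. Each evaluation lies in at most $L_i$ windows of length $L_i$, so (D.6) gives $\sum_{t,i}\bar\zeta_{t,i}\le2N$. The average of $\bar\zeta_{t,i}$ is thus at most $8/I$. By Cauchy–Schwarz, the right side of (D.9) has average at most $C\sqrt{\log N}/I$.

For the left side, fix $\ell\le N^{1/20}$. The sum of $\log(\delta_{t-\ell}/\delta_t)$ over $t\in[N/2,N)$ telescopes, and by (D.1) it is at least $-C\ell\log N$. Removing the times that are not good changes it by at most $C\sqrt N\log N$. By Jensen's inequality, the average of $\delta_{t-\ell}/\delta_t$ over good $t$ is at least $1/2$ for large $N$.

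Therefore $\varepsilon_N\le C\sqrt{\log N}/I$, which proves the lemma. $\square$

*Proof of Theorem 1(b).* Suppose first that $N$ is large and $N\le k^{1/10}$, so that $Nq\le k/4$. By Lemma 2 and Markov's inequality,
$$\mathbb P\big(H>c_0N^{-2}/12\big)\le CN^3\sqrt{N\log N/k}\le C/N.$$
Since $\varepsilon_N\le2$ always, Lemma 5 and Proposition 1 give
$$2-W_N/\sqrt k\le C\log\log N/\sqrt{\log N}.$$
For general $N$ and large $T$, apply this bound at $\lfloor T^{1/10}\rfloor$ and use the monotonicity of $W_N$. Bounded values of $T$ are covered by enlarging the constant. $\square$

*Proof of Corollary 1.* Theorem 1 and Proposition 2 give the two displayed limits. Under Algorithm 1 we have $H=0$, so $\varepsilon_N\to0$ uniformly over sample paths, by (C.2) if $\sigma=0$ and by Lemma 5 if $\sigma>0$. Proposition 1 then gives
$$\mathbb Ef(x_N)=\mathbb E\mu_N(x_N)\ge\sqrt k\,\mathbb EM_N-C\sqrt{n\log2n}=(2-o(1))\sqrt k.$$
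The last claim follows from Proposition 3, since $n=o(k)$. $\square$
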